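# Feature Scaling Attains the Rademacher Complexity of Every Sign-Invariant Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature scaling class consists of the linear predictors obtained by multiplying the features by scaling variables and then applying a weight vector from the Euclidean unit ball. We ask how much a data-dependent generalization bound loses when it is restricted to such classes. The loss is at most a universal constant factor. On every sample, every sign-invariant class of linear predictors is contained in a feature scaling class of comparable empirical Rademacher complexity. If the Euclidean ball is replaced by the $\ell_p$ ball with $p<2$, the worst-case loss for $d$ features is of order $(\ln d)^{1/p-1/2}$. If the squared scaling variables are subject to at most $2^{\sqrt d/4}$ linear constraints, it is of order $\sqrt{\ln d}$. The main theorem also gives a dimension-free inequality for unconditional norms, which contains Grothendieck's inequality.

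**Keywords:** Feature Scaling, Rademacher Complexity, Generalization Error Bounds, Structured Sparsity, Grothendieck's Inequality.

## 1. Introduction

This paper studies linear predictors $x\mapsto u^T\Sigma x$ on patterns $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$, where $u$ lies in the Euclidean unit ball and $\Sigma=\mathbf{diag}(\sigma)$ holds nonnegative scaling variables. Peleg and Meir (2005) derived their GMEB algorithm from a Rademacher bound for these predictors. In the variables $w=\Sigma u$ and $\tilde\sigma_j=\sigma_j^2$, it is the convex problem

$$
\begin{array}{ll}
\text{minimize} & \mathbf 1^T\xi\\
\text{subject to} & y^{(i)}(w^Tx^{(i)}+w_0)\ge 1-\xi_i,\quad i=1,\dots,n\\
& \sum_{j} w_j^2/\tilde\sigma_j\le 1\\
& Q\tilde\sigma\preceq\mathbf 1,\qquad \xi,\tilde\sigma\succeq\mathbf 0 .
\end{array}\tag{1}
$$

Their matrix $Q$ has two rows, proportional to the second moments of the features within the two classes. They noted that other $\ell_p$ constraints on $u$ are possible, and they anticipated further algorithms based on tighter bounds.

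We ask how far this approach can go. Whatever the choice of $Q$, the feasible set of weights $w$ is invariant under changes of sign of the coordinates. Many other classes have this invariance, including every class defined by bounds on the magnitudes of the weights or by a family of allowed supports. *Can each of them be replaced by a feature scaling class without losing predictors and without spoiling the bound?*

The convex feature scaling classes are the unit balls of the subquadratic norms used in structured sparsity (Bach et al., 2012), (Micchelli et al., 2013). The norms having this form exactly are characterized in (Bach, 2013), and upper bounds on their Rademacher complexity appear in (Maurer and Pontil, 2012). These works do not compare them with general sign-invariant classes, and geometrically the two families are far apart. For example, a scaling class containing the cube $[-1,1]^d$ contains a vector with a coordinate equal to $\sqrt d$.

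Classical tools give partial answers. When the dual norm of the class is $q$-concave, Maurey's form of Khintchine's inequality (Lindenstrauss and Tzafriri, 1979, Theorem 1.d.6) bounds the loss in terms of $q$ and the concavity constant. This gives no dimension-free bound for sparsity-inducing classes, whose dual norms contain large copies of $\ell_\infty$. For arbitrary classes, an elementary argument loses a factor $(\ln d)^{1/4}$ (Remark 10). We know of no earlier statement of the question, and of no better general bound.

We show that the loss is bounded by a universal constant, with no assumption on the sample or the class. We also determine the order of the loss for every $\ell_p$ constraint, and for every number of rows of $Q$ up to $2^{\sqrt d/4}$.

The proof uses the theorem of Bednorz and Latała (2014). It also borrows three ideas: the area identity for least squares estimators of Zadik (2026) and Pathak and Zhivotovskiy (2026), the control of selection bias by mutual information (Russo and Zou, 2016), and the truncation proof of Grothendieck's inequality (Diestel et al., 1995, Chapter 1). The new ingredient is a comparison theorem for random matrices, Theorem 9.

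## 2. Background and notation

The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. For a random matrix or vector $M$ we write $\|M\|=(\mathbf E\|M\|_F^2)^{1/2}$. The number of nonzero rows of a matrix or vector $M$ is $\#M$, and the same symbol denotes cardinality. The orthogonal projection onto a subspace or a set of coordinates $V$ is $P_V$. The gauge of a convex set $T$ is $\|\cdot\|_T$. The symbol $\preceq$ is the componentwise order for vectors and the semidefinite order for matrices.

The vector $\epsilon$ is uniform on $\{\pm1\}^n$, and $g,g',h$ are standard Gaussian vectors. The letter $C$ and the symbols $\lesssim$ and $\asymp$ refer to universal constants.

### 2.1 Definitions

Let $X$ be the $d\times n$ matrix with columns $x^{(i)}$ and rows $a_j^T$. Put $S=X\epsilon$, so that $S_j=a_j^T\epsilon$.

**Definition 1 (Complexity)** *For $T\subset\mathbb R^n$ and $W\subset\mathbb R^d$, let*

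$$b(T)=\mathbf E\sup_{t\in T}t^T\epsilon,\qquad \mathcal R(W)=b(X^TW)=\mathbf E\sup_{w\in W}w^TS .$$

Thus $\mathcal R(W)/n$ is the empirical Rademacher complexity of $W$.

**Definition 2 (Classes)** *A nonempty bounded set $W\subset\mathbb R^d$ is sign-invariant if it is preserved by changing the sign of any coordinate. For $\mathcal S\subset\mathbb R_+^d$ and a nonnegative matrix $Q$ with $d$ columns, let*

$$W_p(\mathcal S)=\{\Sigma u:\ \sigma\in\mathcal S,\ \|u\|_p\le1\},\qquad W[Q]=W_2\big(\{\sigma\succeq\mathbf 0:\ Q(\sigma_j^2)_{j\le d}\preceq\mathbf 1\}\big).$$

The set $W[Q]$ is the set of feasible weights in (1). If $q$ is the exponent conjugate to $p$, then $\mathcal R(W_p(\mathcal S))=\mathbf E\sup_{\sigma\in\mathcal S}\|\Sigma S\|_q$.

### 2.2 Known results

We use Khintchine's inequality $|t|\le\sqrt2\,\mathbf E|t^T\epsilon|$ and the bound $b(T)\le\max_{t\in T}|t|\sqrt{2\ln\#T}$. The next statement combines Theorem 1.1 of Bednorz and Latała (2014) with Talagrand's majorizing measure theorem, which is equation (1) of that paper.

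**Theorem 3 (Bednorz–Latała, Talagrand)** *For every bounded $T\subset\mathbb R^n$ there are nonempty sets $N_m\subset\mathbb R^n$, $m\ge0$, with $\#N_m\le2^{2^m}$, such that every $t\in T$ can be written as $t=t'+t''$ with*

$$\|t'\|_1+\sum_{m\ge0}2^{m/2}\operatorname{dist}(t'',N_m)\le C\,b(T).$$

The admissible pairs $(t',t'')$ form a compact set, so the decomposition can be chosen measurably.

For a $\sigma$-field $\mathcal F$, let $I(\mathcal F)$ be the mutual information between $\epsilon$ and $\mathcal F$. The following facts are standard.

**Lemma 4**

1. *If $V$ is an $\mathcal F$-measurable subspace, then $\|P_V\epsilon\|^2\le4I(\mathcal F)+2\,\mathbf E\dim V$.*
2. *If $g$ is independent of $(\epsilon,\mathcal F,x)$, then adjoining $x+rg$ to $\mathcal F$ increases $I(\mathcal F)$ by at most $\|x\|^2/(2r^2)$.*

**Proof.** For a fixed projection $P$ of rank $k$,

$$\mathbf Ee^{|P\epsilon|^2/4}=\mathbf Ee^{\epsilon^TPg/\sqrt2}\le\mathbf Ee^{|Pg|^2/4}=2^{k/2}.$$

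The Donsker–Varadhan inequality, applied conditionally on $\mathcal F$, gives part 1. In part 2, the increase is at most the expected relative entropy of $\mathcal N(x,r^2\mathrm{Id})$ with respect to $\mathcal N(0,r^2\mathrm{Id})$. □

## 3. The Complexity Bounds

**Theorem 5 (Universality of feature scaling)** *For every sample and every sign-invariant $W$ there is a finite set $\mathcal S\subset\mathbb R_+^d$ such that*

$$W\subset W_2(\mathcal S),\qquad \mathcal R(W_2(\mathcal S))\le C\,\mathcal R(W).$$

*If $\mathcal R(W)>0$, the same holds with $W[Q]$ in place of $W_2(\mathcal S)$, for some nonnegative matrix $Q$ with finitely many rows.*

The proof appears in Section 4. With this $Q$, problem (1) attains a training loss no larger than that of any predictor in $W$, and its complexity is larger by at most a constant factor.

The next two theorems show which parts of this statement are needed. The *worst-case loss* of a family of classes is

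$$\sup_{n,X,W}\ \inf_{W'\supset W}\ \mathcal R(W')/\mathcal R(W),$$

where $W\subset\mathbb R^d$ is sign-invariant with $\mathcal R(W)>0$, and $W'$ ranges over the family.

**Theorem 6 (Choice of norm)** *For $d\ge2$ and $1\le p\le\infty$, the worst-case loss of the classes $W_p(\mathcal S)$ is $\asymp(\ln d)^{\max(1/p-1/2,\,0)}$.*

**Theorem 7 (Number of constraints)** *For $d\ge2$ and $1\le m\le2^{\sqrt d/4}$, the worst-case loss of the classes $W[Q]$, where $Q$ has $m$ rows, is $\asymp\sqrt{\ln d}$.*

The proofs are given in appendices B and C. The Euclidean ball is therefore the smallest $\ell_p$ ball for which scaling is universal. In the worst case, two constraints are as good, up to a constant, as any polynomial number of them.

**Remark 8** *The set $\mathcal S$ depends on the patterns but not on the labels. Theorem 5 therefore applies directly to bounds that condition on the patterns. This dependence cannot be removed. Let $W=[-1,1]^d$, let $n=1$, and let $x^{(1)}$ be a uniformly random coordinate vector, so that $\mathcal R(W)=1$. A fixed class $W_2(\mathcal S)\supset W$ has some $\sigma$ with $\sum_j\sigma_j^{-2}\le1$. Its expected complexity is at least $d^{-1}\sum_j\sigma_j\ge\sqrt d$.*

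Theorem 5 rests on the following comparison.

**Theorem 9 (Comparison)** *Let $T\subset\mathbb R^n$ be compact, convex and symmetric. Let $\tau$ take finitely many values, and let $(\tau,\epsilon,\zeta)$ have any joint distribution in which $\epsilon$ is uniform and $\zeta\in\mathbb R^n$ satisfies $\mathbf E[\zeta\zeta^T\mid\tau]\preceq\mathrm{Id}$. Let $B$ be an $n\times n$ matrix determined by $\tau$. If $\mathbf E\|Bh\|_T^2\le1$ for $h$ independent of $\tau$, then*

$$\mathbf E\,\epsilon^TB\zeta\le C_0\,b(T),$$

*where $C_0$ is a universal constant.*

The proof appears in appendix A. Note that $B\zeta$ may lie far outside $T$, since only the Gaussian vector $Bh$ is controlled.

## 4. Derivation of the scalings

In this section Theorem 5 is deduced from Theorem 9. Sign invariance gives $\mathcal R(W)=\mathbf E\sup_{w\in W}\sum_j|w_j||S_j|$. If this is zero, the single scaling $\sigma_j=\sqrt d\sup_{w\in W}|w_j|$ suffices. We therefore assume $\mathcal R(W)>0$.

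Round each $|w_j|$ up to a positive multiple of a small number. This produces a finite set $W_0\subset(0,\infty)^d$. The union $W_1$ of the boxes $\prod_j[-w_j,w_j]$, $w\in W_0$, contains $W$. If the rounding is fine enough, then $\mathcal R(W_1)\le2\mathcal R(W)$.

### 4.1 Convexification

Assign a variable $\tilde\sigma^w\in(0,\infty)^d$ to each $w\in W_0$, and consider the convex problem

$$\Omega=\inf_{(\tilde\sigma^w)}\ \mathbf E\max_{w\in W_0}\ \frac12\sum_j\Big(\frac{w_j^2}{\tilde\sigma_j^w}+\tilde\sigma^w_jS_j^2\Big).\tag{2}$$

Clearly $0<\mathcal R(W_1)\le\Omega<\infty$. Take a point with objective value at most $2\Omega$, and set

$$(\sigma_j^w)^2=\tilde\sigma_j^w\sum_i\frac{w_i^2}{\tilde\sigma_i^w},\qquad \mathcal S=\{\sigma^w:w\in W_0\}.$$

Then $\sum_j(w_j/\sigma_j^w)^2=1$, so $W_1\subset W_2(\mathcal S)$. The inequality between the arithmetic and geometric means gives

$$\mathcal R(W_2(\mathcal S))\le2\Omega.\tag{3}$$

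It remains to bound $\Omega$.

**Remark 10** *Ignoring zero features, the explicit choice $\tilde\sigma_j^w=w_j/(\mu|a_j|)$ gives $\Omega\lesssim(\mu+\mu^{-1}\sqrt{\ln 2d})\,\mathcal R(W)$. To see this, bound one factor $|S_j|/|a_j|$ by its maximum over $j$, and use the Khintchine–Kahane inequalities. Optimizing over $\mu$ gives the factor $(\ln d)^{1/4}$ mentioned in Section 1.*

### 4.2 The dual problem

The expected maximum in (2) is a maximum over the conditional distributions, given $\epsilon$, of a random element $\tau\in W_0$. These form a compact convex set. The objective is affine in the distribution, and is convex and continuous in $(\tilde\sigma^w)$. By Sion's minimax theorem the two optimizations can be exchanged. Minimizing over each $\tilde\sigma_j^w$ separately, we find a $\tau$ with

$$\Omega=\mathbf E\sum_j\tau_j\sqrt{\mathbf E[S_j^2\mid\tau]}=\mathbf E\sum_j\tau_j|M^{1/2}a_j|,\qquad M=\mathbf E[\epsilon\epsilon^T\mid\tau].$$

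Choose unit vectors $u_j=u_j(\tau)$ with $u_j^TM^{1/2}a_j=|M^{1/2}a_j|$. Using the pseudoinverse, put

$$\zeta=(M^{1/2})^\dagger\epsilon,\qquad B=\sum_j\tau_ja_ju_j^T .$$

Then $\mathbf E[\zeta\zeta^T\mid\tau]\preceq\mathrm{Id}$ and $\mathbf E[\epsilon\zeta^T\mid\tau]=M^{1/2}$. Hence

$$\Omega=\mathbf E\,\epsilon^TB\zeta.\tag{4}$$

### 4.3 Bounding the dual value

Let $T_1$ and $T_2$ be the convex hulls of $X^TW_1$ and $X^TW_2(\mathcal S)$. We have $Bh=\sum_j\tau_j\gamma_ja_j$, where each $\gamma_j=u_j^Th$ is standard normal given $\tau$.

Fix $K>0$. The sum of the terms with $|\gamma_j|\le K$ lies in $KT_1$. The sum of the remaining terms lies in $YT_2$, where

$$Y^2=\sum_j(\tau_j/\sigma_j^\tau)^2\gamma_j^2\,1_{\{|\gamma_j|>K\}},\qquad\mathbf EY^2\le3/K^2 .$$

For $T=2KT_1+(2/K)T_2$ it follows that

$$\mathbf E\|Bh\|_T^2\le\mathbf E\max(1/4,\ K^2Y^2/4)\le1 .$$

Theorem 9, together with (3) and (4), gives

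$$\Omega\le C_0\,b(T)\le C_0\big(4K\,\mathcal R(W)+4\Omega/K\big).$$

With $K=8C_0$ we obtain $\Omega\le64C_0^2\,\mathcal R(W)$. By (3), this proves the first assertion of Theorem 5.

Finally, consider the nonnegative vectors dominated by a convex combination of the vectors $(\sigma_j^2)_{j\le d}$, $\sigma\in\mathcal S$. They form a downward closed polytope in $\mathbb R_+^d$ with nonempty interior. Such a polytope equals $\{\tilde\sigma\succeq\mathbf 0:Q\tilde\sigma\preceq\mathbf 1\}$ for a nonnegative matrix $Q$. Passing to this polytope does not change the maximum of $\sum_j\tilde\sigma_jS_j^2$, so the second assertion follows. □

## 5. Relation to Grothendieck's inequality

A norm is *unconditional* if its unit ball is sign-invariant. It is *2-convex* if, in addition, its square is a convex function of the squared coordinates.

**Corollary 11** *For every unconditional norm $N$ on $\mathbb R^d$ and every Rademacher sum $S$, there is a 2-convex norm $N'\ge N$ with $\mathbf EN'(S)\le C\,\mathbf EN(S)$. Moreover, for every $\sigma$-field $\mathcal A$,*

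$$\mathbf E\,N\Big(\sqrt{\mathbf E[S^2\mid\mathcal A]}\Big)\le C\,\mathbf EN(S),\tag{5}$$

*where the square and the square root act componentwise.*

**Proof.** Apply Theorem 5 to the dual unit ball, and put $N'(s)=\max_{\sigma\in\mathcal S}|\Sigma s|$. Then $N'(\sqrt{\mathbf E[S^2\mid\mathcal A]})^2\le\mathbf E[N'(S)^2\mid\mathcal A]$. Kahane's inequality $\mathbf EN'(S)^2\lesssim(\mathbf EN'(S))^2$ gives (5). □

Inequality (5) contains Grothendieck's inequality. Let $a_1,\dots,a_k\in\mathbb R^n$ and unit vectors $u_1,\dots,u_n$ be given. Use the componentwise products $\eta*a_j$, $\eta\in\{\pm1\}^n$, as the rows of $X$, and let $N(s)=\max_\eta\sum_j|s_{\eta,j}|$. Then $N(S)$ is the constant $\max_\eta\sum_j|a_j^T\eta|$.

Put $\epsilon_i'=\operatorname{sign}(u_i^Tg)$ and $\epsilon=\eta_0*\epsilon'$, with $\eta_0$ uniform and independent of $g$. Let $\mathcal A$ be generated by $\eta_0$. Since $\mathbf E\,\epsilon_i'g=\sqrt{2/\pi}\,u_i$, Bessel's inequality and (5) give

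$$\sqrt{2/\pi}\,\sum_j\Big|\sum_ia_{ji}u_i\Big|\le\sum_j\sqrt{\mathbf E(a_j^T\epsilon')^2}\le C\max_\eta\sum_j|a_j^T\eta| .$$

This is Grothendieck's inequality, with an unspecified constant.

## 6. Summary and future work

Euclidean feature scaling matches the empirical Rademacher complexity of every sign-invariant class up to a universal factor. This fails for every smaller $\ell_p$ ball, and it fails when the number of linear constraints is polynomial. In both cases the order of the loss was determined.

The constant produced by our proof is very large, and its best value is open. Theorem 5 does not provide an efficient algorithm, and Theorem 7 rules out a short description of the form (1) in general. It would be useful to know whether classes with short descriptions admit scalings with short descriptions.

## Appendix A. Proof of Theorem 9

If $b(T)=0$ then $T=\{0\}$ and $B=0$, so assume $b(T)>0$.

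Theorem 3 decomposes the vector $Bh$, but the pieces are not linear in $h$ and so cannot be applied to $\zeta$. We convert them into matrices by martingale representation. The matrix $B$ is then split, scale by scale, into a part with few nonzero rows and a part whose columns lie in a small subspace. That subspace will carry little information about $\epsilon$.

### A.1 Coding at one scale

*Code lengths* on a countable set are numbers $\ell_\alpha$ with $\sum_\alpha e^{-\ell_\alpha}\le1$.

**Lemma 12** *There are countably many vectors $\hat x_\alpha$, with code lengths $\ell_\alpha$, having the following property. For every $\rho>0$ one can write $Bh=\hat x_\alpha+z^0+\eta$, where $\alpha,z^0,\eta$ are functions of $Bh$, in such a way that*

$$\theta(\rho)=\rho\,\mathbf E\ell_\alpha+\rho\,\mathbf E\#z^0+\|\eta\|^2/\rho$$

*satisfies $\sum_j\theta(\rho_j)\lesssim b(T)$ for every sequence with $\rho_0=b(T)$ and $0<\rho_{j+1}\le\rho_j/2$.*

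**Proof.** Let $\lambda=1+\lfloor\|Bh\|_T\rfloor$, so that $\mathbf E\lambda^2\le4$. Write $Bh/\lambda=t'+t''$ as in Theorem 3, and put $\delta_m=\operatorname{dist}(t'',N_m)$. Let $m=m(\rho)$ be the least index with $\delta_m\le\rho2^{m/2}$, and let $y$ be a point of $N_m$ nearest to $t''$. Set

$$\alpha=(\lambda,m,y),\qquad\hat x_\alpha=\lambda y,\qquad\ell_\alpha=(\lambda+m+1+2^m)\ln2 .$$

Let $z^0_i=\lambda t_i'$ if $|t_i'|>\rho$, and $z_i^0=0$ otherwise. Then

$$\rho\ell_\alpha+\rho\,\#z^0+|\eta|^2/\rho\le5\lambda^2\Big(\rho2^{m(\rho)}+\sum_i\min\big(\rho,\ (t_i')^2/\rho\big)\Big).$$

Sum the bracket over $\rho=\rho_j$. Its second term contributes at most $4\|t'\|_1$. In its first term, the indices with $m(\rho_j)=0$ contribute at most $2b(T)$. Those with $m(\rho_j)=m\ge1$ satisfy $\rho_j<2^{-(m-1)/2}\delta_{m-1}$, so they contribute at most $4\cdot2^{(m-1)/2}\delta_{m-1}$. By Theorem 3 the total is at most $Cb(T)$. Taking expectations completes the proof. □

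### A.2 Linearization

Let $\mathcal F\subset\mathcal G$ be $\sigma$-fields. Let $(h_s)_{0\le s\le1}$ be a Brownian motion in $\mathbb R^n$ with $h=h_1$, and let $t$ be uniform on $[0,1]$. Assume that $\mathcal G$, $(h_s)$, $t$, $g$ and $g'$ are independent.

For a square integrable, $\sigma(\mathcal G,h)$-measurable vector $f$, the martingale $f_s=\mathbf E[f\mid\mathcal G,h_s]$ has a representation

$$f=f_0+\int_0^1D_sf\,dh_s .$$

Write $Df=D_tf$. The map $D$ is linear and $\|Df\|\le\|f\|$. If $M$ is $\mathcal G$-measurable, then $D(Mh)=M$. If $f$ lies in a $\mathcal G$-measurable subspace, so do the columns of $Df$.

Let $F\ge0$ be a $\mathcal G$-measurable $C^2$ function with $0\preceq\nabla^2F\preceq\mathrm{Id}$. Itô's formula, applied conditionally on $\mathcal G$, gives

$$\mathbf E\operatorname{tr}\big((Df)^T\,\nabla^2F(f_t)\,Df\big)\le2\,\mathbf EF(f).\tag{6}$$

The stochastic integral in that formula has mean zero, because $\nabla F$ grows at most linearly and $(f_s)$ is bounded in $L^2$.

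**Lemma 13** *Let $(c_\alpha)$ be a countable bounded family of vectors with code lengths $(\ell_\alpha)$, both $\mathcal F$-measurable. Let $c=c_\alpha$, where the index $\alpha$ is $\sigma(\mathcal G,h)$-measurable. Fix $\rho>0$ and suppose that $\beta=\|c\|^2/(2\rho)+\rho\,\mathbf E\ell_\alpha$ is finite. Then for every $r>0$ there is a subspace $U_r$, determined by $\mathcal F$, $c_t+rg$ and $c_t+rg'$, such that*

$$\|(\mathrm{Id}-P_{U_r})Dc\|^2\le64\,r\beta,\qquad\int_0^\infty\mathbf E\dim U_r\,dr\le8\beta .$$

**Proof.** Define the $\mathcal F$-measurable convex function

$$\psi(y)=\sup_\alpha\big(c_\alpha^Ty-|c_\alpha|^2/(2\rho)-\rho\ell_\alpha\big),$$

and let $\varphi$ be its convex conjugate. We have $\mathbf E_ge^{\psi(g)/\rho}\le\sum_\alpha e^{-\ell_\alpha}\le1$, so $\mathbf E_g\psi(g)\le0$. In particular $\varphi\ge0$. Also $\varphi(c_\alpha)\le|c_\alpha|^2/(2\rho)+\rho\ell_\alpha$. Jensen's inequality therefore gives $\mathbf E\varphi(c_t)\le\mathbf E\varphi(c)\le\beta$.

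Let $p_r(y)$ be the minimizer of $\frac12|y-z|^2+r\varphi(z)$ over $z$, and let $m_r(y)$ be the minimum. The proximal map $p_r$ is the 1-Lipschitz gradient of a convex function, and $\nabla m_r(y)=y-p_r(y)$. Its Jacobian $J_r$ exists almost everywhere, is symmetric, and satisfies $0\preceq J_r\preceq\mathrm{Id}$. Put

$$F_r(x)=\mathbf E_gm_r(x+rg)-nr^2/2,\qquad\bar J_r(x)=\mathbf E_gJ_r(x+rg).$$

The function $F_r$ is smooth, with $\nabla^2F_r=\mathrm{Id}-\bar J_r$.

For fixed $x$ and $g$, consider

$$\Phi(r)=\max_z\big((z-x)^Tg-|z-x|^2/(2r)-\varphi(z)\big).$$

The maximizer is $p_r(x+rg)$, and $-\varphi(x)\le\Phi(r)\le\psi(g)-x^Tg$. Since $F_r(x)=-r\,\mathbf E_g\Phi(r)$, we get $0\le F_r\le r\varphi$.

Next we use the area identity. The function $\Phi$ is convex in $1/r$, and $\Phi'(r)=|p_r(x+rg)-x|^2/(2r^2)$. Gaussian integration by parts gives $r\bar J_r(x)=\mathbf E_g[(p_r(x+rg)-x)g^T]$. By Bessel's inequality and the bounds on $\Phi$,

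$$\int_0^\infty\|\bar J_r(x)\|_F^2\,dr\le2\,\mathbf E_g\int_0^\infty\Phi'(r)\,dr\le2\varphi(x).\tag{7}$$

Now put $J=J_r(c_t+rg)$ and $J'=J_r(c_t+rg')$. Let $U_r$ be the span of the eigenvectors of $2\,\mathrm{Id}-J-J'$ with eigenvalue at most $1/16$. Then

$$\mathrm{Id}-P_{U_r}\preceq16(2\,\mathrm{Id}-J-J').$$

The average of the right side over $g,g'$ is $32\nabla^2F_r(c_t)$. The first assertion follows from (6) and $F_r\le r\varphi$.

A unit vector $u\in U_r$ satisfies $|u-Ju|^2\le u^T(\mathrm{Id}-J)u\le1/16$, and the same holds for $J'$. Hence $|JJ'u|\ge1/2$, and

$$\dim U_r\le4\|JJ'\|_F^2=4\operatorname{tr}(J^2J'^2)\le4\operatorname{tr}(JJ').$$

The average of $\operatorname{tr}(JJ')$ over $g,g'$ is $\|\bar J_r(c_t)\|_F^2$. The second assertion follows from (7). □

**Lemma 14** *Let $z$ be square integrable and $\sigma(\mathcal G,h)$-measurable, and let $\Lambda_r=\{i:|(z_t)_i|>r\}$. Then*

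$$\|(\mathrm{Id}-P_{\Lambda_r})Dz\|^2\le6r\,\mathbf E\|z\|_1,\qquad\int_0^\infty\mathbf E\#\Lambda_r\,dr\le\mathbf E\|z\|_1 .$$

**Proof.** Apply (6) to $F(x)=\sum_ir(\sqrt{r^2+x_i^2}-r)\le r\|x\|_1$. Its Hessian is diagonal, and the $i$th entry is at least $2^{-3/2}$ when $|x_i|\le r$. This gives the first bound. The integral equals $\mathbf E\|z_t\|_1\le\mathbf E\|z\|_1$. □

### A.3 The iteration

**Definition 15** *A state at a deterministic scale $\rho>0$ consists of the following.*

1. *A $\sigma$-field $\mathcal G$, generated by $\tau$ and by auxiliary variables that are jointly independent of $(\tau,\epsilon,\zeta)$.*
2. *A $\sigma$-field $\mathcal F\subset\mathcal G$, and an $\mathcal F$-measurable orthonormal system $\omega_1,\dots,\omega_k$ with span $V$. Its size $k$ may be random.*
3. *Square integrable, $\mathcal G$-measurable matrices with $B=G+H+R$, where the columns of $G$ lie in $V$.*

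*Its information is $I=I(\mathcal F)$, and its cost is*

$$\kappa=\rho\,\mathbf E\sum_{l\le k}\ln\Big(e+\frac{|G^T\omega_l|}{\rho}\Big)+\rho\,\mathbf E\#H+\frac{\|R\|^2}{\rho}.$$

In any state $\mathbf Ek\le\kappa/\rho$. Moreover $\mathbf E[\zeta\zeta^T\mid\mathcal G]\preceq\mathrm{Id}$, so

$$\|M\zeta\|\le\|M\|\quad\text{for every $\mathcal G$-measurable matrix }M.\tag{8}$$

**Lemma 16** *Given a state at scale $\rho\le b(T)$, put $A=\kappa+\theta(\rho)$. There is a state at a scale $\rho_+\le\rho/2$ such that*

$$\kappa_+\le\tfrac12\kappa+C\theta(\rho),\qquad\rho_+I_+\le\tfrac12\rho I+CA,\qquad\mathbf E\,\epsilon^T(R-R_+)\zeta\le C(A+\rho I).$$

**Proof.** Take a new Brownian motion and a new uniform time, independent of everything so far. Let $L\ge2$ be a constant to be chosen. In Steps 1–3 the constants implied by $\lesssim$ do not depend on $L$.

*Step 1: decomposing $Rh$.* Write $Bh=\hat x_\alpha+z^0+\eta$ by Lemma 12. Let $n_l$ be an integer nearest to $\omega_l^TGh/\rho$, and put

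$$v=\rho\sum_ln_l\omega_l-Gh,\qquad u=\hat x_\alpha-\rho\sum_ln_l\omega_l,\qquad y=Rh-v-\eta .$$

Then $v\in V$ and $|v|^2\le\rho^2k/4$, so $\|v\|^2+\|y\|^2\lesssim\rho A$. Also $y-u=z^0-Hh$, so $\mathbf E\#(y-u)\le A/\rho$.

Let $c$ be obtained by clipping each coordinate of $u$ to $[-\rho,\rho]$, and let $z=y-c$.

- If $y_i=u_i$, then $|c_i|\le|y_i|$ and $|z_i|\le y_i^2/\rho$.
- If $y_i\ne u_i$, then $|c_i|\le\rho$ and $|z_i|\le y_i^2/\rho+2\rho$.

Consequently

$$Rh=c+z+v+\eta,\qquad\|c\|^2+\|z\|^2+\|v\|^2\lesssim\rho A,\qquad\mathbf E\|z\|_1\lesssim A.\tag{9}$$

Given $\mathcal F$, the vector $c$ is determined by the index $(\alpha,n_1,\dots,n_k)$. Assign this index the length

$$\ell_\alpha+\sum_{l\le k}\big(\ln3+2\ln(1+|n_l|)\big).$$

These are code lengths, because $\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3$. By Jensen's inequality,

$$\mathbf E[\ln(1+|n_l|)\mid\mathcal G]\le\ln(e+|G^T\omega_l|/\rho).$$

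Thus Lemma 13 applies to $c$ with $\beta\lesssim A$.

*Step 2: the new state.* Apply Lemma 13 to $c$ and Lemma 14 to $z$. The function $\nu(r)=\mathbf E\dim U_r+\mathbf E\#\Lambda_r$ satisfies

$$\int_0^\infty\big(r\nu(r)+Lr\,\nu(Lr)\big)\frac{dr}r=2\int_0^\infty\nu(r)\,dr\lesssim A .$$

The interval $[\rho e^{-2L},\rho e^{-L}]$ has measure $L$ under $dr/r$. It therefore contains a deterministic $r$ with

$$\nu(r)\lesssim\frac A{Lr},\qquad\nu(Lr)\lesssim\frac A{L^2r},\qquad\frac A\rho\lesssim\frac A{L^2r}.\tag{10}$$

The last inequality holds simply because $r\le\rho e^{-L}$. Set $\rho_+=\sqrt L\,r$, so that $\rho e^{-2L}\le\rho_+\le\rho/2$.

Construct $U_r$ and $U_{Lr}$ using four independent Gaussian vectors. Adjoin the four noisy observations of $c_t$ to $\mathcal F$ to obtain $\mathcal F_+$. Adjoin all the new randomness to $\mathcal G$ to obtain $\mathcal G_+$. Extend the orthonormal system, $\mathcal F_+$-measurably, first to a basis of $V'=V+U_{Lr}$ and then to a basis of $V_+=V'+U_r$.

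Applying $D$ to (9) gives $R=Dc+Dz+Dv+D\eta$. With $\Delta=Dv+P_{V_+}Dc$, define

$$G_+=G+\Delta,\qquad H_+=H+P_{\Lambda_r}Dz,$$

$$R_+=(\mathrm{Id}-P_{V_+})Dc+(\mathrm{Id}-P_{\Lambda_r})Dz+D\eta .$$

This is a state, and $\|\Delta\|^2\lesssim\rho A$ by (9).

*Step 3: its cost.* Lemmas 13 and 14 give $\|R_+\|^2\lesssim rA+\rho\theta(\rho)$. Also $\mathbf E\#H_+\le A/\rho+\nu(r)$. By (10),

$$\rho_+\mathbf E\#H_++\|R_+\|^2/\rho_+\lesssim A/\sqrt L+e^{2L}\theta(\rho).$$

For the logarithmic terms we use the following inequality, valid for $x,x'\ge0$ and $\mu\ge\rho_+$:

$$\ln\Big(e+\frac{x+x'}{\rho_+}\Big)\le\ln\frac\mu{\rho_+}+\ln\Big(e+\frac x\mu\Big)+1+\frac{x'^2}{\mu^2}.\tag{11}$$

We apply it with $x=|G^T\omega_l|$ and $x'=|\Delta^T\omega_l|$. Note that $x=0$ for $l>k$.

For the basis vectors of $V'$, take $\mu=\rho$. By (10) we have $\mathbf E\dim V'\lesssim A/(L^2r)$. The expected sum of the corresponding terms is therefore at most

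$$(2L+2)\,\mathbf E\dim V'+\frac\kappa\rho+\frac{\|\Delta\|^2}{\rho^2}\lesssim\frac A{Lr}.$$

For the remaining basis vectors, take $\mu=Lr$. They are orthogonal to $V$, so $\Delta^T\omega_l=(Dc)^T\omega_l$. They are also orthogonal to $U_{Lr}$. By Lemma 13, their expected sum is at most

$$(\ln L+2)\,\nu(r)+\frac{\|(\mathrm{Id}-P_{U_{Lr}})Dc\|^2}{L^2r^2}\lesssim\frac{A\ln L}{Lr}.$$

Multiplying by $\rho_+$ and collecting terms gives

$$\kappa_+\lesssim\frac{\ln L}{\sqrt L}\,A+e^{2L}\theta(\rho).$$

Fix $L$ to be a sufficiently large universal constant. The first assertion follows, and from now on constants may depend on $L$.

*Step 4: the other two assertions.* By Lemma 4 and (9),

$$I_+\le I+2\|c\|^2/r^2\le I+CA/\rho .$$

This gives the second assertion. Lemma 4 and (10) also give

$$\|P_{V_+}\epsilon\|^2\lesssim I+A/\rho,\qquad\|P_{\Lambda_r}\epsilon\|^2=\mathbf E\#\Lambda_r\lesssim A/\rho .$$

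Now $R-R_+=\Delta+P_{\Lambda_r}Dz$, and the columns of $\Delta$ lie in $V_+$. The Cauchy–Schwarz inequality and (8) yield

$$\mathbf E\,\epsilon^T(R-R_+)\zeta\le\|P_{V_+}\epsilon\|\,\|\Delta\|+\|P_{\Lambda_r}\epsilon\|\,\|Dz\|\lesssim\sqrt{\rho A\,(I+A/\rho)}\le A+\rho I .$$

This is the third assertion. □

### A.4 Conclusion

Start at scale $\rho_0=b(T)$ with $\mathcal G=\sigma(\tau)$, trivial $\mathcal F$, $k=0$, $G=H=0$ and $R=B$. By Khintchine's inequality $T$ has Euclidean radius at most $\sqrt2\,b(T)$. Hence $\|B\|^2=\mathbf E|Bh|^2\le2b(T)^2$, so $\kappa_0\le2b(T)$. Also $I_0=0$.

Apply Lemma 16 repeatedly. Summing its first assertion and using Lemma 12 gives $\sum_j\kappa_j\lesssim b(T)$, and hence $\sum_jA_j\lesssim b(T)$. Summing its second assertion gives $\sum_j\rho_jI_j\lesssim b(T)$.

By (8), $|\mathbf E\,\epsilon^TR_j\zeta|\le\sqrt{n\rho_j\kappa_j}$, which tends to zero. The third assertion therefore gives

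$$\mathbf E\,\epsilon^TB\zeta=\sum_j\mathbf E\,\epsilon^T(R_j-R_{j+1})\zeta\lesssim b(T).\qquad\square$$

## Appendix B. Proof of Theorem 6

Let $\mathcal S$ be given by Theorem 5. For each $w\in W$, write $w=\Sigma u$ with $\sigma\in\mathcal S$ and $|u|\le1$. Let $q$ be conjugate to $p$. The loss is always at least one, so the case $p=2$ is Theorem 5.

**The upper bound for $p>2$.** Put $\sigma_j'=\sigma_j|u_j|^{1-2/p}$. Then $w\in W_p(\{\sigma'\})$, and Hölder's inequality gives $\|\Sigma'S\|_q\le|\Sigma S|$. The scalings $\sigma'$ therefore define a class of complexity at most $C\mathcal R(W)$.

**The upper bound for $p<2$.** Khintchine's inequality gives $\sum_j|w_j||a_j|\le\sqrt2\,\mathcal R(W)$. Put $\sigma_j^0=2\mathcal R(W)/|a_j|$ when $a_j\ne0$, and take $\sigma_j^0$ sufficiently large otherwise. Then

$$W\subset W_1(\{\sigma^0\}),\qquad\mathbf E\|\Sigma^0S\|_\infty\le2\mathcal R(W)\sqrt{2\ln2d}.\tag{12}$$

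Let $\beta=2/p-1$ and $\sigma_j'=\sigma_j^{1-\beta}(\sigma_j^0)^\beta$. Since $1/p=(1-\beta)/2+\beta$, Hölder's inequality gives $w\in W_p(\{\sigma'\})$. Since $1/q=(1-\beta)/2$, we also have

$$\|\Sigma'S\|_q\le|\Sigma S|^{1-\beta}\,\|\Sigma^0S\|_\infty^\beta .$$

Take the maximum over $\sigma\in\mathcal S$ and then the expectation. By Hölder's inequality and (12), the complexity is $\lesssim\mathcal R(W)(\ln d)^{\beta/2}$, where $\beta/2=1/p-1/2$.

**The lower bound for $p<2$.** Let $k$ be the largest integer with $k2^k\le d$, so that $k\asymp\ln d$. Take $n=k^2$ and split $\epsilon$ into blocks $\epsilon^{(1)},\dots,\epsilon^{(k)}$ of length $k$. For $\eta\in\{\pm1\}^k$ and $j\le k$, introduce a feature with $S_{\eta,j}=\eta^T\epsilon^{(j)}$. Any remaining features are zero.

Let $W$ consist of the vectors with entries $\pm1$ on one group $\{\eta\}\times\{1,\dots,k\}$ and zero elsewhere. There are $4^k$ of them, and each has $|X^Tw|=k$. Hence $\mathcal R(W)\le2k^{3/2}$.

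Suppose that $W\subset W_p(\mathcal S')$. For every $\eta$, some $\sigma\in\mathcal S'$ satisfies $\sum_j\sigma_{\eta,j}^{-p}\le1$. For at least half of the indices $j$ we then have $\sigma_{\eta,j}\ge(k/2)^{1/p}$, so the class contains $(k/2)^{1/p}$ times the coordinate vector of $(\eta,j)$.

By averaging, there is one $j$ for which this happens for at least half of all $\eta$. With probability at least $1/2$, the vector $\eta=\epsilon^{(j)}$ is among them, and then $S_{\eta,j}=k$. Thus $\mathcal R(W_p(\mathcal S'))\ge k^{1+1/p}/4$, and the loss is at least $k^{1/p-1/2}/8$. □

## Appendix C. Proof of Theorem 7

The class $W_1(\{\sigma^0\})$ in (12) equals $W[Q]$ for the single row $((\sigma_j^0)^{-2})_{j\le d}$. This proves the upper bound.

For the lower bound, first let $k=2^N$ and $d=k^2$, with $N$ large and $m\le2^{k/2}$. Index the features by $(l,j)\in\{1,\dots,k\}^2$. Let the $S_{l,j}$ be sums of $N$ signs taken from disjoint blocks of $\epsilon$. For $\alpha\in\{1,\dots,k\}^k$, let $w_\alpha$ be the indicator vector of $\{(l,\alpha_l):l\le k\}$.

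**Large classes.** We claim that a sign-invariant class containing at least half of the vectors $w_\alpha$ has complexity at least $kN/4$. Choose $\alpha_l$ to maximize $|S_{l,j}|$ over $j$, breaking ties uniformly at random. By symmetry, $\alpha$ is uniform and independent of the maxima. Each maximum equals $N$ with probability at least $1-(1-2^{-N})^k\ge1/2$. The claim follows.

**Counting the matrices.** Call an $m\times d$ matrix $Q$ *small* if $\mathcal R(W[Q])\le kN/8$. Since $\mathbf E|S_{l,j}|\ge1$, every feasible $\tilde\sigma$ for a small matrix has entries at most $(kN)^2\le d^2$.

Partition $\mathbb R_+$ into $[0,d^{-3}]$, the intervals $(2^{-i-1},2^{-i}]$ for $0\le i<6N$, and $(1,\infty)$. The *type* of $Q$ records which interval contains each entry. There are at most $(6N+2)^{md}$ types.

Let $Q$ and $Q'$ be small matrices of the same type, and let $w_\alpha\in W[Q]$. The corresponding $\tilde\sigma$ may be taken to vanish off the support of $w_\alpha$, and it is at least one on that support. Hence the entries of $Q$ in these columns are at most one, and

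$$Q'\tilde\sigma\preceq2Q\tilde\sigma+d^{-3}(\mathbf 1^T\tilde\sigma)\mathbf 1\preceq3\cdot\mathbf 1 .$$

Thus $w_\alpha\in\sqrt3\,W[Q']$. This class has complexity less than $kN/4$. By the claim, the classes of all small matrices of one type together contain fewer than half of the vectors $w_\alpha$.

**A random class.** Draw $2^k$ indices $\alpha$ independently and uniformly. The probability that the class of some small matrix contains all the corresponding vectors is at most

$$(6N+2)^{md}\,2^{-2^k},$$

which is less than one for large $N$. Fix a draw for which this does not happen, and let $W$ consist of all sign changes of the vectors drawn.

The class $W$ has at most $4^k$ elements, each with $|X^Tw|=\sqrt{kN}$. Hence $\mathcal R(W)\le2k\sqrt N$. Every $W[Q]\supset W$ has complexity greater than $kN/8$, so the loss is at least $\sqrt N/16$.

For general large $d$, take the largest $k=2^N\le\sqrt d$ and add zero features. Then $2^{\sqrt d/4}\le2^{k/2}$ and $N\asymp\ln d$. Deleting the columns of $Q$ that belong to the added features reduces the problem to the case just treated. For bounded $d$, the trivial lower bound of one suffices. □
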